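# Untruncated one step estimators in the log-concave two-sample shift model: efficiency and second-order accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Das and Laha (2023) estimate the shift between two samples by a one step estimator built on the smoothed log-concave maximum likelihood estimator (MLE). They prove efficiency when the score is Lipschitz and a fraction of order at least $N^{-1/10}$ of the $N$ observations is trimmed. They conjecture that the untruncated estimator, which has no tuning parameter, is also efficient. We prove this for every log-concave density with finite Fisher information, with no smoothness assumption and no restriction on the ratio of the sample sizes. For the version without smoothing and comparable sample sizes, we also bound the remainder in the efficient expansion. It is $O_p(N^{-1/5}\log N)$ for Lipschitz scores, and it is minimax optimal up to logarithms, simultaneously over a scale of smoothness and tail classes.

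## 1. Introduction

In the two-sample location shift model of Stein (1956), one observes independent copies of

$$X=\mu+e_1,\qquad Y=\mu+\Delta+e_2, \tag{1.1}$$

where the errors share an unknown density $g$ with mean zero and finite Fisher information $I$. The shift $\Delta$ can be estimated with the asymptotic variance that would be optimal if $g$ were known (van Eeden, 1970; Beran, 1974; Bickel, 1982). The classical constructions need bandwidths, grids or truncation levels, and choosing them remains an obstacle in practice (van der Vaart and Wellner, 2021).

Log-concavity offers a way around this, because the log-concave MLE has no tuning parameter. Laha (2021) used it to estimate a centre of symmetry, and Saha, Das and Laha (2023), henceforth SDL, used it in (1.1). Their Theorem 4.1 proves efficiency of a one step estimator under two restrictions.

First, the estimator must be truncated at level $CN^{-2\varrho/5}$ with $0<\varrho\le1/4$. The estimator that SDL recommend is untruncated, and they leave its efficiency as a conjecture. Second, $(\log g)'$ must be Lipschitz. This excludes five of their seven examples: the Laplace, gamma, beta, Gumbel and Weibull densities.

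Subsequent work has addressed neighbouring questions. Feng et al. (2024) obtain efficiency in regression from a kernel estimate of the score, which needs a bandwidth. Compton and Valiant (2025) and Wang and Gao (2026) attain the oracle rate for symmetric log-concave densities, up to logarithms and constants respectively, but do not give the efficient variance. Ryter and Dümbgen (2024) prove consistency properties of the log-concave MLE in the tails. Lewis et al. (2025) find the minimax rates for estimating a log-concave score using a multiscale estimator, and ask how the MLE behaves.

### 1.1. Main contribution

Theorem 4.1 removes both restrictions. The estimator of SDL is efficient for every log-concave $g$ with $I<\infty$ and every truncation level tending to zero, including zero itself. The same holds if the smoothing step is omitted.

Efficiency alone does not show that nothing could be gained by tuning, since tuning affects the second-order term (Mammen and Park, 1997; Dalalyan, Golubev and Tsybakov, 2006). Theorem 4.2 bounds that term for the unsmoothed, untruncated estimator by an explicit functional of $g$. Proposition 4.3 confirms that the resulting rates cannot be improved by more than a logarithmic factor, even by an estimator tuned to the class containing $g$.

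Sections 2 and 3 define the model and the estimators, and Section 4 states the results. All proofs are in the Appendix.

## 2. Mathematical formulation

We observe $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from (1.1), and put $N=m+n$. The errors are $Z_i=X_i-\mu$ for $i\le m$ and $Z_{m+j}=Y_j-\mu-\Delta$ for $j\le n$. Their density $g$ belongs to the class $\mathcal{LC}_0$ of log-concave densities with mean zero and finite Fisher information.

Let $G$ be the distribution function of $g$ and $\sigma^2$ its variance. Let $s$ be the right derivative of $\psi=\log g$, so that $I=\int s^2dG$. On $S=\{0<G<1\}$ define

$$u=\min(G,1-G),\qquad w=g/u .$$

Thus $u(x)$ is the tail probability at $x$, and $1/w(x)$ is the local length scale.

### 2.1. Notation

A distribution function and its measure share a symbol. Hats and tildes on $G,\psi,s,w$ denote the same quantities for estimated densities. Constants $c,C>0$ may change between occurrences.

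Put $c_i=\sqrt{n/(mN)}$ for $i\le m$ and $c_i=-\sqrt{m/(nN)}$ for $i>m$, so that $\sum c_i=0$ and $\sum c_i^2=1$. For an estimator $\widehat\Delta$, define

$$\operatorname{Rem}(\widehat\Delta)=\sqrt{\frac{mnI}{N}}\,(\widehat\Delta-\Delta)-\frac1{\sqrt I}\sum_{i=1}^Nc_is(Z_i).$$

This is the error in the efficient linear expansion, measured in standard errors. Efficiency means $\operatorname{Rem}(\widehat\Delta)\to_p0$.

## 3. Method

We use the construction of SDL. Let $R_1,\dots,R_N$ be the pooled residuals $X_i-\bar X$ and $Y_j-\bar Y$, and let $\hat g$ be their log-concave MLE. Its score $\hat s$ is a step function on $[R_{(1)},R_{(N)})$, which we extend to $\mathbb R$ by its first and last values. The bandwidth of Dümbgen and Rufibach (2009) and Chen and Samworth (2013) is given by

$$\hat\lambda^2=\frac1{N-1}\sum_iR_i^2-\int x^2\hat g(x)\,dx .$$

For $\lambda\in\{0,\hat\lambda\}$, let $\tilde g$ be the convolution of $\hat g$ with $\mathcal N(0,\lambda^2)$. When $\lambda=0$ this means $\tilde g=\hat g$ and $\tilde s=\hat s$.

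For $\eta\in[0,1/2)$, let $[\xi_1,\xi_2]=[\tilde G^{-1}(\eta),\tilde G^{-1}(1-\eta)]$, read as $\mathbb R$ when $\eta=0$. With $f=\tilde s1_{[\xi_1,\xi_2]}$ and $\hat I=\int f^2d\tilde G$, the one step estimator is

$$\widehat\Delta_{\lambda,\eta}=\bar Y-\bar X+\frac1{\hat I}\Big\{\frac1m\sum_{i\le m}f(R_i)-\frac1n\sum_{i>m}f(R_i)\Big\}.$$

The conjecture of SDL concerns $\widehat\Delta_{\hat\lambda,0}$. Neither it nor $\widehat\Delta_{0,0}$ has a tuning parameter.

## 4. Asymptotic properties

**Theorem 4.1.** *Let $g\in\mathcal{LC}_0$ and $\min(m,n)\to\infty$. Let $\lambda=\hat\lambda$ or $\lambda=0$, and let $\eta\ge0$ be any truncation level, possibly random, with $\eta\to_p0$. Then $\hat I\to_pI$ and $\operatorname{Rem}(\widehat\Delta_{\lambda,\eta})\to_p0$. In particular,*

$$\sqrt{mn/N}\,(\widehat\Delta_{\lambda,\eta}-\Delta)\to_d\mathcal N(0,I^{-1}).$$

It follows that the Wald intervals used by SDL have the nominal asymptotic coverage. To state a rate, we measure smoothness on the local scale.

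**Assumption 1.** For some $\beta\in[1,2]$ and $L>0$,

$$|s(y)-s(x)|\le L\,w(x)^\beta|y-x|^{\beta-1}\quad\text{whenever }w(x)|y-x|\le1/4 .$$

Every log-concave density satisfies this with $\beta=1$ and $L=3$ (Fact 1 in Appendix G). Since $w$ is bounded away from zero, a Lipschitz score gives $\beta=2$. Put

$$\theta=\frac{\beta}{2\beta+1},\qquad \varepsilon_N^2=\frac1I\int w^2\min\{1,(Nu)^{-\theta}\}\,dG .$$

**Theorem 4.2.** *Let $m\asymp n\to\infty$. Let $g\in\mathcal{LC}_0$, which may vary with $N$, satisfy Assumption 1 and $\sigma^2I\le L$ with fixed $\beta$ and $L$. If $\varepsilon_N\log N\to0$, then*

$$\operatorname{Rem}(\widehat\Delta_{0,0})=O_p(\varepsilon_N\log N).$$

For $\gamma\in(0,1]$, let $\mathcal G(\beta,\gamma,L)$ consist of the $g\in\mathcal{LC}_0$ that satisfy Assumption 1, $\sigma^2I\le L$ and $w^2\le LIu^{\gamma-1}$. This combines versions of the smoothness and tail conditions of Lewis et al. (2025). Integration gives $\varepsilon_N^2\le CN^{-\min(\gamma,\theta)}$ on this class, with an extra factor $\log N$ if $\gamma=\theta$. Because $g$ may vary with $N$, Theorem 4.2 holds uniformly over the class.

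**Proposition 4.3.** *Let $m\asymp n$, and let $L$ be large enough in terms of $\beta$ and $\gamma$. There is $c>0$ such that, for all large $N$ and every estimator $\widehat\Delta$,*

$$\sup_{\mu,\ \Delta,\ g\in\mathcal G(\beta,\gamma,L)}\Pr\big\{|\operatorname{Rem}(\widehat\Delta)|\ge cN^{-\min(\gamma,\theta)/2}\big\}\ge c .$$

*Examples.* If $s$ is $\kappa$-Lipschitz, integration by parts gives $\int s^4dG\le3\kappa I$. Hölder's inequality then gives $w^2\le(3\kappa I/u)^{1/2}$, so we may take $\gamma=1/2$. Under the assumption of SDL the remainder is therefore $O_p(N^{-1/5}\log N)$. Up to logarithms, the bound is $N^{-1/5}$ for the Gumbel density, $N^{-1/6}$ for the Laplace density, and $N^{-\min(1/5,\,1/2-1/p)}$ for gamma and Weibull densities with shape $p>2$.

*Proof outline.* Both theorems rest on a bound for $\hat\psi-\psi$ that reaches the extreme tails. In particular, $|\hat\psi-\psi|\le C(Nu)^{-1/6}$ on $\{u\ge C/N\}$ with high probability. This gives the square-integrable envelope $|\tilde s|\le Cw$, which takes the place of truncation. The most extreme observations need separate treatment, because smoothing can make their scores as large as $1/\hat\lambda$. For them we prove that $\hat\lambda\ge cN^{-2/5}$.

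For Theorem 4.2 we use the fact that, at the true shift, the sample labels are exchangeable given the pooled sample. A change of measure carries the resulting bound to a grid of shifts, and the maximizing property of $\hat g$ carries it to the estimated shift.

## 5. Discussion

Theorem 4.2 is proved only for the unsmoothed estimator. Heuristically, smoothing the jumps at the ends of the support of $\hat g$ adds a term of order $1/(\hat\lambda\sqrt N)$ to the remainder, which may dominate. We have not determined the rate of the smoothed estimator or the optimal power of the logarithm. Densities that are not log-concave are not treated here.

# Appendix

## Appendix A. Proof architecture

By scale equivariance we take $I=1$, except in Appendix E. Let $a$ and $b$ be the mean errors in the two samples, so that $R_i=Z_i-a$ for $i\le m$ and $R_i=Z_i-b$ otherwise. Put

$$\bar t=\sum c_iZ_i=\sqrt{mn/N}\,(a-b),\qquad \Lambda=\sum c_is(Z_i).$$

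These have mean zero and variances $\sigma^2$ and $1$, and

$$\operatorname{Rem}(\widehat\Delta_{\lambda,\eta})=\hat I^{-1}\sum c_if(R_i)-\bar t-\Lambda. \tag{A.1}$$

We must therefore compare $\hat I$ with $1$, and $\sum c_if(R_i)$ with $\bar t+\Lambda$.

The main tool is deterministic. Let $F$ be the empirical distribution of any sample with at least two distinct points, and let $\hat g$ be its log-concave MLE. Given $\beta\in[1,2]$, any $\theta\in[1/6,1/2]$ and $\omega>0$, put $r=(\omega/u)^\theta$ and $h=r^{1/\beta}$.

**Condition 1.** The function $e=F-G$ satisfies

$$|e|\le\omega^{1/3}u^{2/3}\quad\text{on }\mathbb R, \tag{A.2}$$

$$|e(y)-e(x)|\le r(x)\{|G(y)-G(x)|+h(x)u(x)\}\quad\text{for }u(x)\ge\omega,\ y\in\mathbb R. \tag{A.3}$$

**Proposition A.1.** *Under Assumption 1 and Condition 1, there are $C$ and $C_0$, depending only on $L$, such that $|\hat\psi-\psi|\le Cr\le1$ on $\{u\ge C_0\omega\}$.*

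This extends to the tails the rates of Dümbgen and Rufibach (2009) on fixed compact intervals. It is proved in Appendix B. Appendices C–E prove the results of Section 4, using the lemmas in Appendix F and the facts in Appendix G.

### A.1. Notation

Let $J=g\circ G^{-1}$ and $W(v)=\int_{u\le v}w^2dG$. A *block* is the part of $\{2^{-j-1}<u\le2^{-j}\}$, $j\ge1$, on one side of the median. (Wang and Gao (2026) use the same dyadic geometry.) For a block $B$, put

$$\pi_B=G(B),\qquad w_B=\sup_Bw,\qquad \iota_B=w_B^2\pi_B .$$

By Fact 1, $\iota_B\le1$ and $\iota_B\asymp\int_Bw^2dG$, so $\sum_B\iota_B\le C$.

## Appendix B. Proof of Proposition A.1

Write $d=\hat\psi-\psi$. By (A.2), the sample lies in $S$ and its range contains $\{u>\omega\}$. For an interval $E$ and $x\in E$ with $u(x)\ge\omega$, put $\delta_x(E)=r(x)\{G(E)+h(x)u(x)\}$. By (A.3) and the continuity of $G$,

$$|F(A)-G(A)|\le2\delta_x(E)\quad\text{for every interval }A\subset E. \tag{B.1}$$

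**Step 1: excess mass next to a knot.** This step adapts the idea behind the Marshall-type inequalities of Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018). Let $\tau$ be a knot (see Fact 2) and $[\tau,t]\subset E$. Suppose that $\hat g\ge(1+q)g$ on $[\tau,t]\subset S$, where $q\ge0$ is nonincreasing. We claim that

$$\int_\tau^tq\,dG\le C\delta_x(E). \tag{B.2}$$

The mirror image of this claim follows by reflection.

Fact 2 gives $\int_\tau^t\hat G[\tau,y]\,dy\le\int_\tau^tF[\tau,y]\,dy$. Since $q$ is nonincreasing, it follows that

$$\int_\tau^tq\,dG\cdot\int_\tau^t\frac{G[\tau,y]}{G[\tau,t]}\,dy\le\int_\tau^t\big|F[\tau,y]-G[\tau,y]\big|\,dy. \tag{B.3}$$

Let $t'=\max\{\tau,G^{-1}(G(t)/2)\}$. As $g/G$ is nonincreasing, $g(y')\le2g(y)$ for $t'\le y\le y'\le t$. The left half of $[t',t]$ therefore carries at least a third of its mass, and the second factor on the left of (B.3) is at least $(t-t')/6$. By (B.1), the interval $[t',t]$ contributes at most $2\delta_x(E)(t-t')$ to the right side.

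If $t'>\tau$, then $G(t')=G[t',t]\le G(E)$, and hence $u(x)\le2G(E)$. For $y\in[\tau,t']$ we have $u(y)=G(y)$. The integrand on the right of (B.3) is at most $4\omega^\theta G(y)^{1-\theta}$ if $G(y)\ge\omega$, by (B.1). Otherwise it is at most $2\sqrt{\omega G(y)}$, by (A.2). Since $\theta\le1/2$, both bounds are at most $Cr(x)\sqrt{G(E)G(y)}$.

Log-concavity of $G$ gives $G(y)\le G(t')2^{-(t'-y)/(t-t')}$ for $y\le t'$. So $[\tau,t']$ contributes at most $Cr(x)G(E)(t-t')$. This proves (B.2).

**Step 2: the error between knots.** Let $E$ be the closed interval between consecutive knots. There $d$ is convex, so $d_+$ decreases and then increases. Apply (B.2) and its mirror image with $q=\exp(d)-1$, on the initial and final segments where $d>0$. This gives $\int_E(\hat g-g)_+\le C\delta_x(E)$. Fact 2 and (B.1) give $\hat G(E)\ge G(E)-2\delta_x(E)$. Hence

$$\int_E|\hat g-g|\le C\delta_x(E). \tag{B.4}$$

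**Step 3: pointwise bounds.** Fix $x_0$ with $u(x_0)\ge C_0\omega$. Put $r_0=r(x_0)$, $\ell=h(x_0)/w(x_0)$ and $U=[x_0-5\ell,x_0+5\ell]$. For large $C_0$, Fact 1(b) shows that $g,u,w,r,h$ vary by bounded factors on $U$. By Assumption 1, $\psi$ is within $Cr_0$ of an affine function on $U$. So $d$ is within $Cr_0$ of a concave function $\phi$ there.

Call a subinterval of $U$ of length $\ell$ a *window*. Its mass is of order $h(x_0)u(x_0)$.

*(a) Every window contains a point with $d\le Cr_0$.* Suppose that $d\ge q$ on a window, for a constant $q>0$. Then $d\ge q$ on some interval $E$ that ends at a knot and covers half of the window. This is clear if the window contains a knot, and otherwise follows from the convexity of $d$ between knots. Now (B.2) gives $qG(E)\le Cr_0G(E)$.

*(b) Every subinterval of $U$ of length $3\ell$ contains a point with $d\ge-Cr_0$.* If both outer thirds contain knots, Fact 2 and (B.1) give $\hat G(E)\ge(1-Cr_0)G(E)$ for the interval $E$ between those knots, which suffices.

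Otherwise some window lies in an interval $E$ between consecutive knots. Take $x$ in that window, and let $z$ maximize $u$ on $E$. Since $u(z)\le u(x)+G(E)$ and $h(z)\le h(x)$, we have $\delta_z(E)\le Cr(z)G(E)$.

Let $V\subset E$ be an interval containing $z$, of length $\min\{|E|,1/(4w(z))\}$. On $V$ we have $g\asymp g(z)$, and $G(V)\ge cG(E)$ because $G(E)\le2u(z)$. By (B.4), the average of $\min(|d|,1)$ over $V$ is at most $Cr(z)$. Hence the first, third and last fifths of $V$ each contain a point with $|d|\le Cr(z)$. A convex function lies above the extensions of its chords, so

$$d(x)\ge-Cr(z)\{1+|x-z|/|V|\}.$$

We have $|x-z|\le|E|$. We also have $w(z)|x-z|\le y:=\log\{u(z)/u(x)\}$, because $w$ is smallest on $E$ at $z$. Therefore $d(x)\ge-Cr(x)(1+y)\exp(-\theta y)\ge-Cr_0$.

By (b) and concavity, $\phi\ge-Cr_0$ on $[x_0-2\ell,x_0+2\ell]$. By (a), $\phi\le Cr_0$ at some point of $[x_0,x_0+\ell]$. Concavity on $[x_0,x_0+2\ell]$ then gives $\phi(x_0)\le Cr_0$. The constants do not depend on $C_0$, so enlarging $C_0$ makes $Cr_0\le1$. ∎

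## Appendix C. Proof of Theorem 4.1

By Lemma F.1, for a large constant $M_0$ the following event has probability as close to one as desired: $|a|\le M_0/\sqrt m$, $|b|\le M_0/\sqrt n$, and Condition 1 holds for the residuals with $(\beta,\theta,\omega)=(1,1/6,M_0/N)$. We work on this event, let constants depend on $M_0$, and put $v_0=C_0\omega$.

Lemma F.4 gives $\hat\lambda\to_p0$ and $N\hat\lambda^2\to_p\infty$. By Proposition A.1 and Lemma F.3(a), $\tilde\psi\to\psi$ locally uniformly on $S$. Consequently $\tilde G\to G$ uniformly and $\tilde J\to J$ pointwise. By concavity, $\tilde s\to s$ and $\tilde J'\to J'$ almost everywhere. These limits hold in probability, and we apply dominated convergence along almost surely convergent subsequences.

**First step: the Fisher information.** Let $\tilde I=\int_0^1\tilde J'^2$. By Lemma F.3(b) and dominated convergence, $\int_{2v_0}^{1-2v_0}(\tilde J'-J')^2\to_p0$.

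If $\lambda=0$, the remaining part of $\tilde I$ is at most $4v_0\|\hat s\|_\infty^2=o_p(1)$, by Lemma F.1(iii). If $\lambda=\hat\lambda$, Cauchy–Schwarz and Lemma F.3(c) bound it by $(12v_0\tilde I/\lambda^2)^{1/2}=o_p(1)\tilde I^{1/2}$. In both cases it follows that $\tilde J'\to_pJ'$ in $L_2(0,1)$. Thus $\tilde I\to_p1$ and $\hat I=\int_\eta^{1-\eta}\tilde J'^2\to_p1$.

The next three steps show that, with $\kappa=\int_{u\ge2v_0}f\,dG$,

$$\frac1m\sum_{i\le m}f(R_i)=\kappa+a+\frac1m\sum_{i\le m}s(Z_i)+o_p(m^{-1/2}). \tag{C.1}$$

Let $K=\{u\ge M/m\}$ for a large constant $M$. By Fact 1, $|a|w\le1/4$ on $K$, and

$$\{u\ge2M/m\}\subset K-a\subset\{u\ge2v_0\}.$$

**Second step: extreme observations.** Only $O_p(1)$ indices $i\le m$ have $Z_i\notin K$. For those with $u(R_i)\ge2v_0$, Lemmas F.3(a) and F.1(i) give $|f(R_i)|\le Cw(Z_i)=o_p(\sqrt m)$.

With probability tending to one, the others have $u(Z_i)\le4v_0$, so there are $O_p(m/N)$ of them. By Lemmas F.1(iii) and F.3(d), $\max_i|f(R_i)|=o_p(\sqrt N)$. Altogether, the observations outside $K$ contribute $o_p(m^{-1/2})$ to the left side of (C.1).

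**Third step: the drift.** Write

$$\int_Kf(x-a)\,dG(x)=\int_{K-a}f\,dG+\int_{K-a}f(x)\{g(x+a)-g(x)\}\,dx .$$

The first term differs from $\kappa$ by at most $C\int_{u\le2M/m}w\,dG$, which is $o(m^{-1/2})$ by Cauchy–Schwarz. The second integrand, divided by $a$, is bounded by $Cw^2g$ and converges to $s^2g$. The sum is therefore $\kappa+a+o_p(m^{-1/2})$.

**Fourth step: the empirical process.** Let $\mathbb G_m$ be the empirical process of $Z_1,\dots,Z_m$. Put $A=K\cap[\xi_1+a,\xi_2+a]$, $s_a=\tilde s(\cdot-a)$ and $v=\max(\lambda^2,1/m)$. It remains to prove that $\mathbb G_m(s_a1_A)=\mathbb G_ms+o_p(1)$.

Call a block *inner* if $\pi_B\ge Mv$. For such a block, Proposition A.1, Lemma F.3(a) and $w\le u^{-1/2}$ give

$$|\tilde\psi(\cdot-a)-\psi|\le C(r+\lambda w+|a|w)\le C(v/\pi_B)^{1/6}\le1\quad\text{on }\{u\ge\pi_B/2\}.$$

Lemmas F.2 and F.5 then yield

$$|\mathbb G_m\{(s_a-s)1_{A\cap B}\}|\le C\Omega_B\iota_B^{1/2}(v/\pi_B)^{1/48}.$$

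Any other block meeting $K$ has $M/(2m)\le\pi_B<Mv$. On $A\cap B$ we have both $|s_a|\le Cw_B$ and $|s_a|\le C(v\pi_B)^{-1/4}$. The second bound follows from Lemma F.3(c) if $v=\lambda^2$, and from the first bound if $v=1/m$. Using their geometric mean in Lemma F.5 gives

$$|\mathbb G_m(s_a1_{A\cap B})|\le C\Omega_B\iota_B^{1/4}(\pi_B/v)^{1/8}.$$

Let $A'$ be the part of $A$ covered by inner blocks. Summing over blocks,

$$|\mathbb G_m(s_a1_A-s1_{A'})|\le C\sum_{\pi_B\ge1/m}\Omega_B\iota_B^{1/4}\min(v/\pi_B,\pi_B/v)^{1/48}.$$

Fix $\pi_0>0$. The finitely many terms with $\pi_B\ge\pi_0$ tend to zero, because $v\to_p0$. The last factors have a bounded sum for every $v$, so the other terms total at most $C(\sum_{\pi_B<\pi_0}\Omega_B^4\iota_B)^{1/4}$. This is small in probability when $\pi_0$ is small, since $\mathbb E\Omega_B^4\le C$ and $\sum\iota_B<\infty$.

Finally, $A'$ is an interval with $G(A')\to_p1$. The products of $s$ with indicators of intervals form a Donsker class, so $\mathbb G_m(s1_{A'})=\mathbb G_ms+o_p(1)$ (van der Vaart, 1998, Lemma 19.24). This proves (C.1).

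**Fifth step: combining the samples.** The analogue of (C.1) holds for the second sample with the same $\kappa$. Subtracting gives $\sum c_if(R_i)=\bar t+\Lambda+o_p(1)$. The theorem follows from (A.1) and $\Lambda\to_d\mathcal N(0,1)$. ∎

## Appendix D. Proof of Theorem 4.2

Write $\varepsilon=\varepsilon_N$. Then $|c_i|\le C/\sqrt N$ and $W(v)\le\max(1,Nv)\varepsilon^2$. Also $\varepsilon\ge N^{-1/5}$, because $\int w^2dG\ge1$.

Let $s^\circ$ equal $s$ on $\{u\ge1/N\}$, extended to $\mathbb R$ by its end values. By Fact 1, $w\le\sqrt N\varepsilon$ on that interval. Hence $|s^\circ|\le\sqrt N\varepsilon$, and $|s^\circ|\le w$ on $S$.

Put $Z_i^t=Z_i-tc_i$. Let $F_t$ and $\hat g_t$ be the empirical distribution and MLE of this sample, and put

$$T(t)=\sum c_i\hat s_t(Z_i^t).$$

Since $R_i=Z_i^{\bar t}-\bar Z$, the sum in (A.1) is $T(\bar t)$.

Fix $M$, and let $\mathcal T$ be a grid of $O(\sqrt N)$ points in $[-M,M]$ that contains $\pm M$ and has mesh at most $N^{-1/2}$. By Lemma F.1 we may discard an event of arbitrarily small probability and assume that $|\bar t|\le M$ and that, for all $|t|\le M$, $\|\hat s_t\|_\infty\le C\sqrt N\varepsilon$ and (A.2) holds for $F_t$ with $\omega=C/N$. The statements below hold apart from further events of vanishing probability.

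**Step 1: permutation and change of measure.** The ingredients are the classical permutation argument for rank statistics and a fine-grid form of Le Cam's discretization device. We claim that, for all $t\in\mathcal T$,

$$|F_t(A)-G(A)|\le C\Big\{\sqrt{G(A)\tfrac{\log N}N}+\tfrac{\log N}N\Big\}\quad\text{for all intervals }A, \tag{D.1}$$

$$\Big|T(t)-\sum c_is^\circ(Z_i^t)\Big|^2\le C\log N\int(\hat s_t-s^\circ)^2dF_t. \tag{D.2}$$

At $t=0$ both hold with probability $1-O(1/N)$. For (D.1), apply Bernstein's inequality to the intervals with endpoints $G^{-1}(j/N)$.

For (D.2), condition on the unordered sample, which determines $\hat s_0$. The sample labels are then distributed as independent Bernoulli$(m/N)$ variables conditioned to sum to $m$, an event of probability at least $1/(N+1)$. Each $c_i$ is $\sqrt{N/(mn)}$ times a centred label, so Hoeffding's inequality gives (D.2).

Let $p(z)=\prod g(z_i)$. The function $t\mapsto\log\{p(Z)/p(Z^t)\}$ is convex, so its maximum on $[-M,M]$ is at an endpoint. There it is at most

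$$t\Lambda+\sum|tc_i|\,|s(Z_i-tc_i)-s(Z_i)| .$$

By Lemma F.1(i), we may restrict to $|tc_i|w(Z_i)\le1/4$. Fubini's theorem gives

$$\mathbb E\big[|s(Z_1-\delta)-s(Z_1)|;\ |\delta|w(Z_1)\le\tfrac14\big]\le2|\delta|\int g\,d(-s)\le C|\delta|\sum_B\iota_B .$$

Hence $\sup_{|t|\le M}p(Z)/p(Z^t)=O_p(1)$.

For every measurable $\mathcal E\subset\mathbb R^N$ and $H>0$, a translation gives

$$\Pr\{Z^t\in\mathcal E,\ p(Z)\le Hp(Z^t)\}\le H\Pr(Z\in\mathcal E).$$

Take $\mathcal E$ to be the set of samples violating (D.1) or (D.2). A union bound over $\mathcal T$ proves the claim.

Between grid points each observation moves by at most $C/N$, and $g\le1$. So (D.1) extends to all $|t|\le M$.

**Step 2: the score and the information.** Take $\omega=C\log N/N$. For $\theta=\beta/(2\beta+1)$ we have $\omega=r^2hu$, so (D.1) implies (A.3). Thus Proposition A.1 applies to every $F_t$ with $|t|\le M$.

On a block with $\pi_B\ge2C_0\omega$, put $r_B=(\omega/\pi_B)^\theta$. Lemma F.2 gives $\int_B(\hat s_t-s)^2dG\le Cr_B\iota_B$. Both $(\hat s_t-s)^2$ and $s^2$ have supremum and total variation at most $Cw_B^2$ on $B$. By (B.1), replacing $G$ by $F_t$ changes their integrals over $B$ by at most $Cr_B\iota_B$. These bounds sum to at most $C\varepsilon^2\log N$.

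The rest of the line has mass at most $C\omega$ under $F_t$ and $G$. There we use $|\hat s_t|+|s^\circ|\le C\sqrt N\varepsilon$ and $W(C\omega)\le C\varepsilon^2\log N$. We obtain

$$\int(\hat s_t-s^\circ)^2dF_t+\Big|\int(s^\circ)^2dF_t-1\Big|\le C\varepsilon^2\log N. \tag{D.3}$$

The function $\hat s_t$ jumps only at knots, and almost surely $F_t$ has no atom larger than $2/N$. Fact 2 therefore gives $|\int\hat s_t^2\,d(\hat G_t-F_t)|\le C\|\hat s_t\|_\infty^2/N\le C\varepsilon^2$. Consequently

$$|\hat I-1|\le C\varepsilon\sqrt{\log N}. \tag{D.4}$$

**Step 3: linearity on the grid.** Let $\nu=-ds^\circ$ and $|\delta|\le C/\sqrt N$. On the support of $\nu$ we have $|\delta|w\le1/4$ for large $N$, and

$$\int|\delta|wg\,d\nu\le C\sum_{\pi_B\ge1/(2N)}\iota_B(N\pi_B)^{-1/2}\le C\varepsilon^2 .$$

Also $\int g\,d\nu=\int s^\circ s\,dG=1+O(\varepsilon^2)$. By Fubini's theorem and Fact 1(b), the variable $V=s^\circ(Z_1-\delta)-s^\circ(Z_1)$ satisfies

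$$\mathbb EV=\int\{G(y+\delta)-G(y)\}\,\nu(dy)=\delta\{1+O(\varepsilon^2)\},\qquad \mathbb EV^2\le C\int|\delta|wg\,d\nu\le C\varepsilon^2 .$$

Moreover $|c_iV|\le C\varepsilon$. Bernstein's inequality, with $\delta=tc_i$, gives

$$\max_{t\in\mathcal T}\Big|\sum c_i\{s^\circ(Z_i^t)-s^\circ(Z_i)\}-t\Big|\le C\varepsilon\log N .$$

The sum $\sum c_i(s^\circ-s)(Z_i)$ has mean zero and variance at most $C\varepsilon^2$. Together with (D.2) and (D.3), this proves

$$\max_{t\in\mathcal T}|T(t)-t-\Lambda|=O_p(\varepsilon\log N). \tag{D.5}$$

**Step 4: leaving the grid.** Let $t<t'\le t+N^{-1/2}$ lie in $[-M,M]$. We claim that

$$T(t')\le T(t)+C\varepsilon\log N. \tag{D.6}$$

Put $\delta=(t'-t)\max|c_i|\le C/N$. Extend $\hat\psi_t$ linearly to $\mathbb R$, and let $L_t(y)=\sum\hat\psi_t(Z_i^y)$.

By concavity of $\hat J_t$ and Lemma F.3(b), the two end values of $\hat g_t$ are at most $\Gamma:=C\omega\sqrt N\varepsilon$. The integral of $\exp\hat\psi_t$ over the $\delta$-neighbourhood of the support of $\hat g_t$ is therefore at most $1+C\delta\Gamma$. After normalization, this function competes with $\hat g_{t'}$ for the sample $Z^{t'}$. Hence

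$$L_t(t')\le L_{t'}(t')+CN\delta\Gamma .$$

Add the same inequality with $t$ and $t'$ exchanged, and divide by $t'-t$:

$$\frac{L_{t'}(t)-L_{t'}(t')}{t'-t}\le\frac{L_t(t)-L_t(t')}{t'-t}+C\varepsilon\log N .$$

By (D.1), the quotient on the right differs from $T(t)$ by at most

$$\frac C{\sqrt N}\sum_i\{\hat s_t(Z_i^t-\delta)-\hat s_t(Z_i^t+\delta)\}\le C\sqrt N\|\hat s_t\|_\infty\sup_yF_t[y-\delta,y+\delta]\le C\varepsilon\log N .$$

The quotient on the left is equally close to $T(t')$, which proves (D.6).

Apply (D.6) between $\bar t$ and each of its two neighbours in $\mathcal T$. By (D.5), $T(\bar t)=\bar t+\Lambda+O_p(\varepsilon\log N)$. The theorem follows from (A.1) and (D.4). ∎

## Appendix E. Proof of Proposition 4.3

We use a hypercube prior, as in Assouad's method. The scales of the perturbations are those behind the score estimation bounds of Lewis et al. (2025).

**Step 1: the densities.** We choose a log-concave density $g_*$, disjoint cells $A_j=[x_j,x_j+h)$ for $j\le k$, and a number $\pi\ge1/N$. With $\tau=(N\pi)^{-1/2}$, they will satisfy

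$$g_*\asymp\pi/h,\qquad -s_*'\asymp\tau/h^2,\qquad s_*^2\le C\tau/h^2\qquad\text{on every cell.}$$

- If $\gamma\ge\theta$, take $h=\pi=N^{-1/(2\beta+1)}$, $k=\lfloor h^{1-\beta}\rfloor$ and $x_j=(j-1)/k$. Let $g_*(x)$ be proportional to the logistic density times $\exp\{-\frac12h^{\beta-2}\int_{\cup A_j}|x-y|\,dy\}$.
- If $\gamma<\theta$, let $g_*$ be the gamma density with shape $p=2/(1-\gamma)$. Take $k=1$, $x_1=h=N^{-1/p}$ and $\pi=1/N$.

In both cases $\epsilon^2:=k/(Nh^2)\asymp N^{-\min(\gamma,\theta)}$.

Fix a smooth $\chi\not\equiv0$ supported in $(0,1)$ with $\int\chi=0$, and a small constant $\alpha>0$. For $\zeta\in\{\pm1\}^k$ put

$$\chi_j(x)=\frac{\alpha\tau\pi}{h\,g_*(x)}\,\chi\Big(\frac{x-x_j}h\Big),\qquad g_\zeta=g_*\Big(1+\sum_j\zeta_j\chi_j\Big).$$

Then $|\chi_j^{(l)}|\le C\alpha\tau h^{-l}$ for $l\le2$. For small $\alpha$ this gives $-s_\zeta'\asymp-s_*'$, so $g_\zeta$ is log-concave.

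In the first case $s_\zeta$ is uniformly bounded and $(\beta-1)$-Hölder, and $w\asymp1$. In the second, $|s_\zeta'(x)|\le C/x^2$, $w\asymp\max(1,1/x)$, and $u\asymp x^p$ near zero. The variance and the information are of order one in both cases. After centring, each $g_\zeta$ therefore lies in $\mathcal G(\beta,\gamma,L)$ for large $L$. Integration by parts gives

$$I_\zeta-I_*=\sum_j\int\Big\{\frac{\chi_j'^2}{1+\zeta_j\chi_j}-\zeta_j(2s_*'+s_*^2)\chi_j\Big\}g_*=O(\epsilon^2). \tag{E.1}$$

**Step 2: posterior uncertainty.** Take $\Delta=0$. Draw $\zeta$ uniformly, and then draw the pooled observations $U_1,\dots,U_N$ from $g_\zeta$. Let $\zeta'$ be a conditionally independent draw from the posterior, which is a product measure. With $\Lambda_\zeta=\sum c_is_\zeta(U_i)$,

$$\Lambda_\zeta-\Lambda_{\zeta'}=\sum_{j:\zeta_j\ne\zeta_j'}\zeta_jV_j,\qquad V_j=\sum_ic_i\frac{2\chi_j'}{1-\chi_j^2}(U_i).$$

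Given $\zeta$, each $V_j$ has mean zero and variance of order $\alpha^2\epsilon^2/k$. Its kurtosis is bounded because $N\pi\ge1$. By the Paley–Zygmund inequality, $V_j^2\ge c\alpha^2\epsilon^2/k$ with probability at least $p_1>0$, where $p_1$ does not depend on $\alpha$.

Flipping $\zeta_j$ changes the law of the data by at most $C\alpha\sqrt{N\pi\tau^2}=C\alpha$ in total variation. So the posterior mean $b_j$ of $\zeta_j$ satisfies $\mathbb E|b_j|\le C\alpha$. Given the data, $\zeta_j\ne\zeta_j'$ with probability $(1-b_j^2)/2$. For a small fixed $\alpha$, therefore,

$$\Pr(\zeta_j\ne\zeta_j',\ V_j^2\ge c\epsilon^2/k)\ge p_1/4 .$$

With probability at least $p_1/8$, this event occurs for at least a fraction $p_1/8$ of the indices. Given the data and the set where $\zeta$ and $\zeta'$ differ, the signs $\zeta_j$ on that set are independent and fair. A second use of Paley–Zygmund gives $\Pr(|\Lambda_\zeta-\Lambda_{\zeta'}|\ge c\epsilon)\ge c$.

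Since $\zeta$ and $\zeta'$ are exchangeable given the data, every statistic $Q$ satisfies $\Pr(|Q-\Lambda_\zeta|\ge c\epsilon/2)\ge c/2$. Take $Q=I_*\sqrt{mn/N}\,\widehat\Delta$. By (E.1),

$$I_*I_\zeta^{-1/2}\operatorname{Rem}(\widehat\Delta)=Q-\Lambda_\zeta+O(\epsilon^2)\Lambda_\zeta .$$

As $\mathbb E\Lambda_\zeta^2\le C$, the proposition follows. ∎

## Appendix F. Auxiliary lemmas

**Lemma F.1.** *Let $g$ possibly vary with $N$, with $W(1/\min(m,n))\to0$. Fix $M$. For arbitrary $|a|\le M/\sqrt m$ and $|b|\le M/\sqrt n$, form $R_i$ as in Appendix A. Then, uniformly in $a$ and $b$:*

*(i) $\max_{i\le m}w(Z_i)=o_p(\sqrt m)$ and $\max_{i>m}w(Z_i)=o_p(\sqrt n)$, so that $\max_i|R_i-Z_i|w(Z_i)=o_p(1)$;*

*(ii) Condition 1 holds with $\beta=1$, $\theta=1/6$ and some $\omega=O_p(1/N)$;*

*(iii) $\|\hat s\|_\infty^2=O_p\{NW(1/N)\}$.*

*Proof.* (i) With probability at least $1-2\delta$, all of $Z_1,\dots,Z_m$ have $u\ge\delta/m$. Fact 1(c) then gives $\max_{i\le m}w(Z_i)^2=O_p\{mW(1/m)\}$. The same argument applies to the second sample and to the pooled sample.

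(ii) The empirical distribution $F_m$ of $Z_1,\dots,Z_m$ satisfies $\sup|F_m-G|/u^{2/3}=O_p(m^{-1/3})$ (Mason, 1983). On the interval $\{|a|w\le1/4\}$ we have $u(x+a)\le2u(x)$ and

$$|G(x+a)-G(x)|\le2u|a|w\le2u(|a|w)^{2/3}\le2|a|^{2/3}u^{2/3}.$$

By (i), with probability tending to one this interval contains the median and $R_1,\dots,R_m$. Outside it, therefore, $|F_m(x+a)-G(x)|=u(x)\le16a^2$.

In both cases $|F_m(x+a)-G(x)|\le O_p(m^{-1/3})u^{2/3}$. Mixing the two samples with weights $m/N$ and $n/N$ gives $|e|\le\frac12\omega^{1/3}u^{2/3}$ for some $\omega=O_p(1/N)$. This implies (A.2). Since $u(y)\le u(x)+|G(y)-G(x)|$, it also gives

$$|e(y)-e(x)|\le r(x)^2\{u(x)+|G(y)-G(x)|\},$$

which implies (A.3).

(iii) By symmetry it suffices to bound the first slope $q$ of $\hat\psi$ when $q>0$. Let $\tau$ be the first knot after $R_{(1)}$, and put $j=NF(\tau)\ge2$ and $l=\lfloor j/2\rfloor$. On $[R_{(1)},\tau]$ we have $\hat G\le\hat g/q$. By Fact 2,

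$$\frac lN(R_{(j)}-R_{(l)})\le\int_{-\infty}^\tau F=\int_{-\infty}^\tau\hat G\le\frac j{Nq}.$$

It follows that

$$q\le\frac3{R_{(j)}-R_{(l)}}\le\frac{3\max_iw(R_i)}{\log\{G(R_{(j)})/G(R_{(l)})\}}.$$

By (i) and Fact 1(b), replacing $R$ by $Z$ changes the last denominator by $o_p(1)$, uniformly in $j$. By Rényi's representation, the resulting denominators are jointly distributed as $\sum_{i=l}^{j-1}E_i/i$, with independent standard exponentials $E_i$. These sums converge almost surely to $\log2$, so their infimum over $j\ge2$ is positive. The bound on $\max w(Z_i)$ in the proof of (i) finishes the argument. ∎

**Lemma F.2.** *Let $\phi$ be concave, with $|\phi-\psi|\le\rho\le1$ on $\{u\ge\pi_B/2\}$. Then $|\phi'|\le Cw_B$ on $B$, and $\int_B(\phi'-s)^2dG\le C\rho\iota_B$.*

*Proof.* For the first claim, compare $\phi'(x)$ with the chords to $x\pm1/(4w(x))$ and use Fact 1(b). Thus $\phi'-s$ has supremum and total variation at most $Cw_B$ on $B$. Integration by parts gives $\int_B(\phi'-s)^2dx\le C\rho w_B$. Finally, $g\le2w_B\pi_B$ on $B$. ∎

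**Lemma F.3.** *Suppose that $|\hat\psi-\psi|\le1$ on $\{u\ge v_0\}$, and put $\tilde I=\int\tilde s^2d\tilde G$.*

*(a) On $\{u\ge2v_0\}$ we have $|\tilde s|\le Cw$. Where also $\lambda w\le c$, we have $|\tilde\psi-\hat\psi|\le C\lambda w$.*

*(b) On $[2v_0,1-2v_0]$ we have $\hat J\le CJ$ and $|\tilde J'|\le Cw\circ G^{-1}$.*

*(c) If $\lambda>0$, then $\int\tilde s^4d\tilde G\le3\tilde I/\lambda^2<\infty$, and $\tilde s^4u\le C\tilde I/\lambda^2$ on $\{u\ge2v_0\}$.*

*(d) If $\lambda>0$, then $\max_i|\tilde s(R_i)|\le\|\hat s\|_\infty+1/\lambda$.*

*Proof.* On $\{u\ge2v_0\}$, integration gives $\hat G\ge G/6$ and $1-\hat G\ge(1-G)/6$. Hence $\hat w\le Cw$ there. By concavity, also $\hat J(G(x))\le6\hat J(\hat G(x))\le Cg(x)$.

Let $\xi$ be standard normal. Jensen's inequality gives

$$\tilde g(x)=\mathbb E\hat g(x+\lambda\xi)\le\mathbb E\hat J(\hat G(x+\lambda\xi))\le\hat J(\tilde G(x)).$$

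So $\tilde J\le\hat J$, a form of the dispersivity of log-concave laws (Lewis and Thompson, 1981). Since $|\tilde J'(t)|\le\tilde J(t)/\min(t,1-t)$, this proves (b).

(a) We have $\tilde G\ge\hat G/2$, so $\tilde s\le\hat J(\hat G/2)/(\hat G/2)\le3\hat w$. The bound on $-\tilde s$ is symmetric. For all $y$, Fact 1 gives

$$1-4\hat w(x)|y|\le\hat g(x+y)/\hat g(x)\le\exp\{\hat s(x)y\}.$$

Averaging over $y=\lambda\xi$ proves the second claim.

(c) Gaussian convolution gives $0\le-\tilde s'\le\lambda^{-2}$. Thus $\int\tilde s^4\tilde g=-3\int\tilde s^2\tilde s'\tilde g\le3\tilde I/\lambda^2$. For the pointwise bound, note that $|\tilde s|\ge|\tilde s(x)|$ on one of the two half-lines ending at $x$. Each has $\tilde G$-mass at least $u(x)/12$.

(d) The number $\lambda\tilde s(R_{(1)})$ is the mean of the density on $[0,\infty)$ proportional to $\hat g(R_{(1)}+\lambda y)\exp(-y^2/2)$. In likelihood ratio order, this lies below $\mathcal N(\lambda\|\hat s\|_\infty,1)$ conditioned to be positive, whose mean is at most $\lambda\|\hat s\|_\infty+1$. Symmetry and the monotonicity of $\tilde s$ finish the proof. ∎

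**Lemma F.4.** *In the setting of Theorem 4.1, $\hat\lambda\to_p0$, and $\Pr(\hat\lambda\ge cN^{-2/5})\to1$ for some $c>0$.*

*Proof.* By Lemma F.1 and Proposition A.1, $\hat\psi\to_p\psi$ locally uniformly on $S$. Hence $\int x^2\hat g\ge\sigma^2-o_p(1)$, and $\hat\lambda\to_p0$.

With $D$ as in Fact 2, we have $\hat\lambda^2\ge\int x^2d(F-\hat G)=2\int|D|$. Put $h=\alpha N^{-1/5}$, with $\alpha$ small. Fill a fixed compact interval in $S$ with disjoint cells $[x_j,x_j+h)$, whose number is of order $1/h$. Let $\chi_j=\chi((\cdot-x_j)/h)$, where $\chi\not\equiv0$ is the second derivative of a smooth function supported in $(0,1)$.

With probability tending to one, $\hat g'=\hat s\hat g$ has total variation at most $C$ on the fixed interval. Integrating by parts twice in each term gives

$$\sum_j\Big|\int\chi_j\,dF\Big|\le\sum_j\Big|\int\chi_j\hat g\Big|+\sum_j\Big|\int\chi_j''D\Big|\le Ch^2+Ch^{-2}\hat\lambda^2. \tag{F.1}$$

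We now bound the left side from below. Suppose that $n\ge m$, and condition on the first sample. For $|y|\le M/\sqrt n$ and large $N$,

$$\mathbb E\Big|n^{-1}\sum_{i>m}\chi_j'(Z_i-y)\Big|\le Ch+C(nh)^{-1/2}\le Ch .$$

Integrating in $y$ shows that replacing $b$ by $0$ changes the left side of (F.1) by $O_p(n^{-1/2})$. It then has the form $\sum_j|y_j+V_j|$, with constants $y_j$ and $V_j=N^{-1}\sum_{i>m}\chi_j(Z_i)$.

Each $V_j$ has variance of order $h/N$ and bounded kurtosis. So $\mathbb E|y_j+V_j|\ge\frac12\mathbb E|V_j-\mathbb EV_j|\ge c\sqrt{h/N}$. Changing one observation changes the sum by at most $C/N$, so its variance is at most $C/N$ by the Efron–Stein inequality.

With probability tending to one, the left side of (F.1) therefore exceeds $c(Nh)^{-1/2}$. For small $\alpha$ this is at least twice the first term on the right. Hence $\hat\lambda^2\ge ch^{3/2}N^{-1/2}\asymp N^{-4/5}$. ∎

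**Lemma F.5.** *For each block with $\pi_B\ge1/m$ there is a random variable $\Omega_B$, with $\mathbb E\Omega_B^6\le C$, such that the following holds. If $A\subset B$ is an interval and $f_1,f_2:A\to[-H,H]$ are nonincreasing, then*

$$|\mathbb G_m\{(f_1-f_2)1_A\}|\le2\Omega_BH\pi_B^{1/2}\Big(\frac{\int_A|f_1-f_2|\,dG}{2H\pi_B}+\frac1{m\pi_B}\Big)^{1/4}.$$

*Proof.* Let $\Omega_B$ be the supremum of $|\mathbb G_m1_A|/\{\pi_B(G(A)+1/m)\}^{1/4}$ over intervals $A\subset B$. For an interval $E$ with $G(E)\ge1/m$, the maximal inequality for VC classes gives $\mathbb E\sup_{A\subset E}|\mathbb G_m1_A|^6\le CG(E)^3$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

For each $l\ge0$ with $2^{-l}\pi_B\ge1/m$, cover $B$ by $O(2^l)$ half-overlapping intervals of mass $2^{-l}\pi_B$. This yields $\mathbb E\Omega_B^6\le C\sum_l2^{-l/2}$.

For each $y$, the sets $\{f_1>y\}$ and $\{f_2>y\}$ are nested and differ by an interval $A_y$. Moreover $\int_{-H}^HG(A_y)\,dy=\int_A|f_1-f_2|\,dG$. Integrate the bound for $|\mathbb G_m1_{A_y}|$ over $y$ and apply Jensen's inequality. ∎

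## Appendix G. Technical facts

**Fact 1.** *Let $g$ be any log-concave density.*

*(a) $|s|\le w$, and $g/G$ is nonincreasing. The function $w$ is nonincreasing to the left of the median and nondecreasing to its right. It varies by a factor of at most $3$ on a block.*

*(b) If $w(x)|y-x|\le1/4$, then $y\in S$, and $g,u,w$ change by a factor of at most $2$ from $x$ to $y$. The changes in $\psi$, $\log u$ and $\log G$ are at most $2w(x)|y-x|$.*

*(c) If $I=1$, then $w^2u\le1$ and $1\le\int w^2dG\le4$. Also $w^2\le W(v)/v$ on $\{u\ge v\}$.*

*Proof.* The function $J$ is positive and concave on $(0,1)$, with $J'=s\circ G^{-1}$ (Bobkov, 1996, Proposition A.1). This gives (a).

For (b), note that $|(\log u)'|=w$ and $|(1/w)'|\le1+|s|/w\le2$, and integrate.

For (c), finite information forces $J(0+)=J(1-)=0$. The first two claims then follow from (a) and the Cauchy–Schwarz and Hardy inequalities. The last follows from the monotonicity of $w$. ∎

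**Fact 2** (Dümbgen and Rufibach, 2009, Section 2; Dümbgen, Samworth and Schuhmacher, 2011, Theorem 2.7). *The log-concave MLE $\hat g$ of an empirical distribution $F$ is supported on the range of the sample. There $\hat\psi$ is piecewise linear, with changes of slope only at sample points. Call these points and the two endpoints knots. Then*

$$D(t)=\int_{-\infty}^t(\hat G-F)\le0\quad\text{for all }t,$$

*with equality at the knots and outside the range of the sample. In particular, $F(\tau-)\le\hat G(\tau)\le F(\tau)$ at every knot $\tau$.*
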